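# How late the S-procedure can detect the maximal invariant set of a discrete-time linear system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Wang, Jungers and Ong computes the maximal invariant set of a stable linear system under quadratic constraints, using the S-procedure to decide when to stop. We study how late it stops when the only constraint is one ellipsoid centred at the origin. It is never late if the dimension is at most two or if the set is reached after at most one iteration. In dimension three, we construct systems with spectral radius $\rho\to1$ for which the set is reached after two iterations but the algorithm takes $\Theta(1/(1-\rho))$ iterations, the largest possible order. The same holds for Putinar-type certificates of any fixed degree. If the degree $d$ may grow, at least $c\,d^{-17}(1-\rho)^{-1/5}$ iterations remain necessary, and a similar bound holds in dimension twelve when products of constraints are allowed. Finally, when the dimension is part of the input, no sound polynomial-time stopping test has polynomially bounded delay unless $\mathrm P=\mathrm{NP}$.

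## 1 Introduction

The maximal invariant set of a constrained system consists of the initial states whose trajectories never violate the constraints. It is a basic ingredient of predictive control and of reference governors (Blanchini, 1999). For a stable linear system, it is computed by imposing the constraints at times $0,1,2,\dots$ until the next ones are redundant (Gilbert and Tan, 1991). The number of iterations needed is denoted by $k_{\min}$.

For polytopic constraints, redundancy is decided by linear programming, and a priori bounds on $k_{\min}$ are available (Ahmadi and Günlük, 2018; Ossareh and Kolmanovsky, 2023). Polynomial constraints can be reduced to this case by lifting (Athanasopoulos and Jungers, 2016). Wang, Jungers and Ong (2019) treat quadratic constraints directly, testing redundancy with a linear matrix inequality (LMI) derived from the S-procedure. They prove that their algorithm returns the exact set at a finite step $k^*\ge k_{\min}$, and that $k^*=k_{\min}$ for polytopes. They note that the two indices can differ, but do not quantify the difference. To our knowledge, later work has not done so either.

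This paper asks how far the equality $k^*=k_{\min}$ extends, and whether a stronger test can keep the delay small. For a single centred ellipsoid in $\mathbb R^n$, we prove the following.

- The equality holds if $n\le2$ or $k_{\min}\le1$ (Proposition 1).
- For $n=3$ and $k_{\min}=2$, the index $k^*$ can have order $1/(1-\rho)$, where $\rho$ is the spectral radius. This is the worst order possible even without any assumption on $k_{\min}$. Polynomial multipliers of fixed degree do not improve it (Theorem 1).
- If the degree may grow, then either the degree or the number of iterations can be forced to be exponential in the bit size of the data (Theorem 1). In dimension twelve, this remains true when products of constraints are allowed (Theorem 2).
- When $n$ is part of the input, it is NP-hard to distinguish $k_{\min}<n$ from $k_{\min}\ge2^{L^\alpha}$, where $L$ is the bit size and $\alpha\in(0,1)$ is fixed (Theorem 3).

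The closest earlier results concern a fixed set. The S-procedure with several constraints is known to be lossy (Pólik and Terlaky, 2007). Degree lower bounds for sum-of-squares certificates were proved by Stengle (1996) and by Baldi and Slot (2023); see also Blomenhofer et al. (2026). We borrow from Stengle, Baldi and Slot the use of Markov's inequality near a degenerate boundary point. These results do not give a lower bound on the delay, because each iteration changes the target and adds a constraint to the certificate. Moreover, all our constraints must be iterates of one positive definite form. Hardness of invariance checking is known for quartic sets under linear flows (Ahmadi, Majumdar and Tedrake, 2012) and for polytopes under controlled dynamics (Villanueva and Houska, 2026). In our setting, invariance of the constraint set itself is easy to check.

Section 2 defines the stopping tests and gives the positive results. Section 3 develops a general construction, from which Section 4 derives the theorems. Section 5 contains a small example with explicit constants, and Section 6 concludes.

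We write $Q\succ0$ ($Q\succeq0$) for a positive definite (semidefinite) matrix, and $\|x\|_R^2=x^\top Rx$. Unmarked norms are Euclidean or spectral. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the step $k$, the degree $d$ or the parameter $\epsilon$.

## 2 Preliminaries

Throughout, we consider
$$x(t+1)=Ax(t),\qquad x(t)\in X:=\{x\in\mathbb R^n:q(x)\le1\},$$
where $q(x)=x^\top Qx$, $Q\succ0$, and $\rho:=\rho(A)<1$. Let $q_t(x)=q(A^tx)=x^\top Q_tx$ and $g_t=1-q_t$. Negative $t$ is allowed when $A$ is invertible. The $k$th iterate is
$$O_k=\{x:g_0(x)\ge0,\dots,g_k(x)\ge0\},$$
and the maximal invariant set is $O_\infty=\bigcap_kO_k$. By homogeneity, $O_k=O_\infty$ if and only if
$$q_{k+1}(x)\le\max_{0\le t\le k}q_t(x)\quad\text{for all }x. \tag{1}$$
The least such $k\ge 0$ is $k_{\min}$. Algorithm 1 of Wang et al. (2019) stops at the least $k$, denoted by $k^*$, for which the LMI
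$$Q_{k+1}\preceq\sum_{t=0}^k\tau_tQ_t,\qquad \tau_t\ge0,\qquad\sum_{t=0}^k\tau_t\le1 \tag{2}$$
is feasible. The redundant ball constraint used in that paper would not help here, since its quadratic form is dominated by $q$.

We also consider stronger tests.

**Definition 1.** A *Schmüdgen certificate* of degree $d\ge2$ at step $k$ is an identity
$$g_{k+1}=\sum_{J\subseteq\{0,\dots,k\}}\sigma_J\prod_{t\in J}g_t, \tag{3}$$
where each nonzero $\sigma_J$ is a polynomial that is nonnegative on $\mathbb R^n$, with $\deg\sigma_J+2|J|\le d$. It is a *Putinar certificate* if $\sigma_J=0$ whenever $|J|\ge2$. The least steps at which such certificates exist are denoted by $k_d^{\rm S}$ and $k_d^{\rm P}$.

The multipliers need not be sums of squares, so our lower bounds apply in particular to sum-of-squares tests. We have
$$k_{\min}\le k_d^{\rm S}\le k_d^{\rm P}\le k_2^{\rm P}=k^*.$$
Substituting $Ax$ for $x$ shows that each of (1)–(3), once satisfied, can be satisfied at all later steps.

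**Lemma 1.** *The LMI (2) is infeasible if and only if there is $W\succeq0$ such that $w_t:=\operatorname{tr}(Q_tW)$ satisfies $w_{k+1}>\max_{0\le t\le k}w_t$.*

Proof of Lemma 1: Since $Q_t\succeq0$, we may require $\sum_t\tau_t=1$ in (2). Apply the minimax theorem to $w_{k+1}-\sum_t\tau_tw_t$, with $\tau$ in the simplex and $W\succeq0$ of unit trace. $\Box$

**Proposition 1.** *The following properties hold.*

*(i) If $n\le2$ or $k_{\min}\le1$, then $k^*=k_{\min}$.*

*(ii) $k^*<n\lceil\ln(2n)/(1-\rho)\rceil$.*

*(iii) The S-procedure cannot derive any of the $k^*+1$ inequalities defining $O_{k^*}$ from the others.*

Proof of Proposition 1: (i) For $k=0$, conditions (1) and (2) coincide. For $k=1$, we use the lemma of Yuan (1990): if the maximum of two quadratic forms is everywhere nonnegative, then some convex combination of them is positive semidefinite. Applied to $q_0-q_2$ and $q_1-q_2$, it shows that (1) implies (2).

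Now let $n\le2$, and suppose that (2) is infeasible at step $k$, with $W$ as in Lemma 1. Take a complex eigenpair $Av=\lambda v$ and put $W_0=\operatorname{Re}(v\bar v^\top)\succeq0$, so that $AW_0A^\top=|\lambda|^2W_0$. Since $n\le2$, there are $s\ge0$ and $x$ with $W-sW_0=xx^\top$. Then
$$q_t(x)=w_t-s|\lambda|^{2t}\operatorname{tr}(QW_0).$$
The subtracted sequence is nonincreasing, so $x$ violates (1).

(ii) We use the Cayley–Hamilton theorem, as Ossareh and Kolmanovsky (2023) do for polytopes. Let $m=\lceil\ln(2n)/(1-\rho)\rceil$, so that $\rho(A^m)\le1/(2n)$. Then $A^{mn}=\sum_{j<n}c_jA^{mj}$ with $\sum_j|c_j|\le(1+\frac1{2n})^n-1<1$. By convexity, $Q_{mn}\preceq\sum_j|c_j|Q_{mj}$, which gives (2) at step $mn-1$.

(iii) We may assume $k:=k^*\ge1$. By Lemma 1, the matrices $W\succ0$ with $w_k>\max_{t<k}w_t$ form a nonempty open set. On this set, $w_t\le w_k$ for all $t>k$. If equality held at some point, the linear function $W\mapsto w_k-w_t$ would vanish identically. This would give $Q_k=Q_{k+i(t-k)}$ for all $i\ge0$, hence $Q_k=0$ by stability, contradicting $w_k>0$.

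Thus $(w_t)$ has a unique maximum, at $t=k$. Replacing $W$ by $A^{k-j}W(A^{k-j})^\top$ moves this maximum to any prescribed $j\le k$. Therefore $Q_j$ is not dominated by a combination of the other $Q_t$ with weights as in (2). $\Box$

By (iii), a lower bound on $k^*$ is also a lower bound on the size of the output, even after the redundancy removal proposed by Wang et al. (2019).

## 3 Nearly periodic systems

Our examples combine a periodic motion with a slow decay. Fix $Q\succ0$, an integer $N\ge2$, an orthogonal matrix $U$ with $U^N=I$, and a Hurwitz matrix $B$ that commutes with $U$. For $K\ge0$ and $\epsilon>0$, let
$$A=A_\epsilon:=(1+K\epsilon^2)^{-1}\,U(I-\epsilon B)^{-1}. \tag{4}$$
The eigenvalues of $A_\epsilon$ have moduli $(1+K\epsilon^2)^{-1}|1-\epsilon\lambda|^{-1}$, where $\lambda$ is an eigenvalue of $B$. Hence $\rho<1$, and $1-\rho=\Theta(\epsilon)$ as $\epsilon\to0$.

Define the quadratic forms
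$$f_0(x)=2x^\top QBx,\qquad f_j(x)=q(x)-q(U^{-j}x),\quad1\le j<N.$$
Let $[t]\in\{0,\dots,N-1\}$ be the residue of $t$ modulo $N$. Put $a_t=t\epsilon$ if $[t]=0$, and $a_t=1$ otherwise. Finally, fix $\mu\ge N+\|B\|+\|Q\|+\|Q^{-1}\|$ and put $C_K=6\mu^3(\mu+K)$.

**Lemma 2.** *If $t\ge1$ and $C_Kt\epsilon\le1$, then*
$$q-q_{-t}=a_t\,(f_{[t]}+e_t), \tag{5}$$
*where $e_t$ is a quadratic form with $|e_t|\le C_Kt\epsilon\,q$.*

Proof of Lemma 2: We have $A^{-t}=U^{-t}M$, where $M=(I-\epsilon B')^t$ and $B'=B-K\epsilon(I-\epsilon B)$. Here $\|B'-B\|\le2K\epsilon$ and $\|B'\|\le\mu$. The binomial expansion gives
$$\|M-I+t\epsilon B\|\le\mu(\mu+K)t^2\epsilon^2,\qquad\|M-I\|\le2\mu t\epsilon\le2.$$
Since $\|x\|^2\le\mu q(x)$, we obtain $|q-q_{-t}-t\epsilon f_0|\le C_Kt^2\epsilon^2q$ if $[t]=0$, and $|q-q_{-t}-f_{[t]}|\le8\mu^3t\epsilon\,q$ otherwise. $\Box$

### 3.1 Early determination

The first assumption is a quantitative form of the requirement that $\max_jq(U^jx)$ does not increase along $\dot x=Bx$.

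**Assumption 1.** There is $\kappa\ge0$ such that $f_0\le\kappa\max\{0,-f_1,\dots,-f_{N-1}\}$ on $\mathbb R^n$.

**Lemma 3.** *Suppose Assumption 1 holds, $K\ge(\kappa+1)N^2C_0$ and $\epsilon\le1/(2K)$. Then $k_{\min}\le N-1$.*

Proof of Lemma 3: Otherwise there is $x$ with $q(x)=1>q_{-t}(x)$ for $1\le t\le N$. Let $\tilde q_{-t}$ denote the forms obtained with $K=0$, so that $q_{-t}=(1+K\epsilon^2)^{2t}\tilde q_{-t}$. Lemma 2, applied with $K=0$, gives $-f_j(x)\le C_0N\epsilon$ for $1\le j<N$. Hence $f_0(x)\le\kappa C_0N\epsilon$, and
$$1-\tilde q_{-N}(x)\le(\kappa+1)C_0N^2\epsilon^2\le K\epsilon^2.$$
Since $K\epsilon^2\le1/2$, we get $q_{-N}(x)\ge(1+K\epsilon^2)^2(1-K\epsilon^2)\ge1$, a contradiction. $\Box$

### 3.2 Late certification

Certificates will be obstructed at a corner of the region $\{f_1,\dots,f_{N-1}\ge0\}$ where $f_0$ vanishes to second order.

**Assumption 2.** There is $x^*\in\partial X$ with $\nabla f_0(x^*)=0$ and $f_j(x^*)=0$ for $1\le j<N$. With $\ell_j(y):=\nabla f_j(x^*)^\top y$, there is a vector $v$ such that $\ell_j(v)>0$ for $1\le j<N$. There are also finitely many vectors $y_a$ such that $\sum_af_0(y_a)>0$.

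**Assumption 3.** The vectors in Assumption 2 satisfy $\sum_a\ell_i(y_a)\ell_j(y_a)\ge0$ for $1\le i,j<N$.

Adding a multiple of $x^*$ to the argument changes neither $f_0$ nor $\ell_j$. We may therefore take $v$ and the $y_a$ in $Y:=\{y:y^\top Qx^*=0\}$. The stereographic map
$$\xi(y)=\frac{(1-q(y))x^*+2y}{1+q(y)}$$
sends $Y$ onto $\partial X\setminus\{-x^*\}$. The functions $\phi_j=f_j\circ\xi$ satisfy
$$\phi_0(y)=4f_0(y)+O(\|y\|^4),\qquad\phi_j(y)=2\ell_j(y)+O(\|y\|^2)\quad(j\ge1). \tag{6}$$

Put $T=k+1$. After substituting $A^{-T}x$ for $x$ and renaming the multipliers, (3) becomes
$$g_0=\sum_{J\subseteq\{1,\dots,T\}}\sigma_J\prod_{t\in J}g_{-t}. \tag{7}$$

**Lemma 4.** *Suppose Assumption 2 holds. For fixed $K$ and $d$, we have $\liminf_{\epsilon\to0}\epsilon\,k_d^{\rm P}>0$.*

Proof of Lemma 4: Suppose that Putinar certificates (7) exist along a sequence with $T\epsilon\to0$. For $0\le j<N$, put $s_j=\sum_{[t]=j}a_t\sigma_{\{t\}}$. On $\partial X$ we have $g_0=0$ and $g_{-t}=q-q_{-t}$, so (5) and (7) give
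$$\sum_js_jf_j\le C_KT\epsilon\sum_js_j\quad\text{on }\partial X.$$

The sum $\sum_js_j$ is positive on $\partial X$. Indeed, at a zero, all $\sigma_{\{t\}}$ would vanish, and so would $\sigma_\emptyset$ by (7). Being nonnegative, these polynomials would also have zero gradients there. Then (7) would give $\nabla g_0=0$, which is false on $\partial X$.

Rescale the $s_j$ so that $\max_{\partial X}\sum_js_j=1$. Their restrictions to $\partial X$ lie in a fixed finite-dimensional space. Passing to a limit, we obtain polynomial functions $s_j\ge0$ on $\partial X$, not all zero, with
$$\sum_j(s_j\circ\xi)\,\phi_j\le0\quad\text{on }Y. \tag{8}$$

We conclude with the classical parity argument at a corner. Each nonzero $s_j\circ\xi$ is analytic. Its lowest-order Taylor term $\hat s_j$ at $0$ is a nonnegative form, so it has even degree. By (6), the lowest-order term of the summand $j=0$ is $4\hat s_0f_0$. This has even degree and is positive somewhere. For $j\ge1$, the lowest-order term is $2\hat s_j\ell_j$. This has odd degree and is positive on a dense open subset of the nonempty cone $\{\ell_1,\dots,\ell_{N-1}>0\}$.

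Consider the least degree that occurs among the nonzero summands. If it is even, only $j=0$ contributes to it. If it is odd, only indices $j\ge1$ contribute. In both cases, the term of that degree in (8) is positive at some $y$. Then (8) fails at small positive multiples of $y$. $\Box$

The next lemma is uniform in the degree and also covers products. Its proof is in the appendix.

**Lemma 5.** *Suppose Assumption 2 holds and $K$ is fixed. There is $c>0$ such that, for all $d\ge2$ and $0<\epsilon\le1$,*
$$k_d^{\rm P}+1\ge c\,(\epsilon\,d^{4n+72})^{-1/5}.$$
*If Assumption 3 also holds, the same bound holds for $k_d^{\rm S}$.*

## 4 Lower bounds

It remains to find data that satisfy these assumptions simultaneously.

### 4.1 Dimension three

Let $N=3$ and
$$Q=\begin{pmatrix}54&29&-27\\29&54&-48\\-27&-48&54\end{pmatrix},\quad U=\begin{pmatrix}0&0&1\\1&0&0\\0&1&0\end{pmatrix},\quad B=-(31I+30U+18U^2). \tag{9}$$
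The leading principal minors of $Q$ are $54$, $2075$ and $23436$. The eigenvalues of $B$ are $-79$ and $-7\pm6\sqrt3\,\mathrm i$.

**Theorem 1.** *Consider (4) with the data (9). There are an integer $K$ and constants $\epsilon_0,c,c_d>0$ such that the following hold for all $0<\epsilon\le\epsilon_0$ and $d\ge2$.*

*(i) $k_{\min}=2$ and $1-\rho=7\epsilon+O(\epsilon^2)$.*

*(ii) $\dfrac{c_d}{1-\rho}\le k_d^{\rm P}\le k^*\le\dfrac6{1-\rho}$.*

*(iii) $k_d^{\rm P}\ge c\,d^{-17}(1-\rho)^{-1/5}$.*

Proof of Theorem 1: Direct multiplication gives
$$-QB=\begin{pmatrix}2058&1061&1305\\1655&756&354\\-1305&-354&0\end{pmatrix}$$
and
$$\begin{aligned}f_0&=-28\,(147x_1^2+194x_1x_2+54x_2^2),\\ f_1&=14\,\big(8x_1x_2+x_3(3x_1-11x_2)\big),\\ f_2&=14\,\big(11x_1x_2-x_3(8x_1+3x_2)\big).\end{aligned}$$
Eliminating $x_3$ yields
$$(8x_1+3x_2)f_1+(3x_1-11x_2)f_2=1358\,x_1x_2(x_1-x_2). \tag{10}$$

Suppose $f_0(x)>0$. Then $x_1x_2<0$, and by symmetry we may take $x_1>0>x_2$. The polynomial $147r^2-194r+54$ is decreasing on $[0,3/8]$ and equals $123/64$ at $3/8$. Hence $x_1/|x_2|>3/8$. Both coefficients on the left of (10) are therefore positive, and their sum is at most $11(x_1-x_2)$. It follows that
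$$\max\{-f_1,-f_2\}\ge123|x_1x_2|.$$
On the other hand, $147\cdot54>89^2$ gives $f_0\le28(194-178)|x_1x_2|=448|x_1x_2|$. Thus Assumption 1 holds with $\kappa=4$. Fix an integer $K$ as in Lemma 3. Then $k_{\min}\le2$ for small $\epsilon$.

At $x^*=(0,0,1/\sqrt{54})$, we have $\nabla f_0=0$ and $f_1=f_2=0$. The forms $\ell_1$ and $\ell_2$ are positive multiples of $3x_1-11x_2$ and $-8x_1-3x_2$, so both are positive at $v=(0,-1,0)$. Also $f_0(2,-3,0)=2520>0$. Thus Assumption 2 holds.

By Lemma 4, $k^*\to\infty$ as $\epsilon\to0$. Proposition 1(i) then excludes $k_{\min}\le1$ for small $\epsilon$. The expansion of $\rho$ follows from the eigenvalues of $B$, which proves (i). Since $k_d^{\rm P}\ge2$, the lower bounds in (ii) and (iii) follow from Lemmas 4 and 5 after decreasing the constants. The upper bound follows from Proposition 1(ii), because $3\ln6<6$. $\Box$

By Proposition 1, neither the dimension three nor the index two can be lowered, and the order in (ii) cannot be raised. For $\epsilon=2^{-r}$, the data have $O(r)$ bits. Part (iii) then shows that every Putinar certificate has $\max\{k,d\}\ge2^{cr}$, although three inequalities describe $O_\infty$.

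### 4.2 Products of constraints

The remaining two theorems use a family in which a prescribed quadratic form appears in $f_0$. Let $x=(z,w)\in\mathbb R^N\times\mathbb R^N$ with $z=(z_0,\dots,z_{N-1})$. Let $\Pi$ be the cyclic shift with $(\Pi^{-j}z)_0=z_j$. Let $\psi$ be a quadratic form such that
$$\|z\|_R^2:=z_0^2+\|z\|^2+\psi(z)$$
is positive definite. For $0<\eta\le1/2$, put $\theta=2/(1-\eta)$ and
$$q(x)=z_0^2+\|z\|^2+\eta\|w-\theta z\|_R^2,\qquad U=\operatorname{diag}(\Pi,I),\qquad B=-\operatorname{diag}(\eta I,I). \tag{11}$$
Along $\dot x=Bx$, the derivative of $w-\theta z$ is $-(w-\theta z)-2z$. With $\omega:=w-(\theta-1)z$, we therefore have
$$f_0=2\eta\big(\psi(z)-\|\omega\|_R^2\big),\qquad f_j=z_0^2-z_j^2+\eta r_j, \tag{12}$$
where
$$\begin{aligned}r_j&=\|w-\theta z\|_R^2-\|w-\theta\Pi^{-j}z\|_R^2\\&=\theta\,(\Pi^{-j}z-z)^\top R\,(2w-\theta z-\theta\Pi^{-j}z).\end{aligned} \tag{13}$$

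**Theorem 2.** *There is a family (4) in dimension twelve, with rational $Q,U,B,K$, and there is $c>0$, such that for all sufficiently small $\epsilon$ and all $d\ge2$,*
$$k_{\min}\le5,\qquad k_d^{\rm S}+1\ge c\,d^{-24}(1-\rho)^{-1/5}.$$

Proof of Theorem 2: Take $N=6$ and put $u_j=z_0-z_j$ for $1\le j\le5$. We use a perturbation of the Horn form (see Hall and Newman, 1963),
$$H(u)=4\Big(\sum_{j=1}^5u_j\Big)^2-15\sum_{j=1}^5u_ju_{j+1},\qquad u_6:=u_1.$$
Let $\psi(z)=-H(u)/250$. Since $H(u)\le35\|u\|^2\le210\|z\|^2$, we have $R\succ0$. We verify Assumptions 1–3 for small $\eta$, using constants independent of $\eta$.

For $u\ge0$, the inequality of Motzkin and Straus (1965) for the pentagon reads $\sum_ju_ju_{j+1}\le\frac14(\sum_ju_j)^2$. So $H$ is positive on nonzero nonnegative vectors. By compactness, $H(u)\le0$ implies $\min_ju_j\le-c\|u\|$.

Suppose $f_0(x)>0$, and by symmetry take $z_0\ge0$. By (12), we have $H(u)<0$, $\|\omega\|\le C\|u\|$ and $f_0\le C\|u\|^2$. Hence $\|x\|\le C\|z\|$, and (13) gives $|r_j|\le C\|u\|\|z\|$. Also $\|z\|_\infty-z_0\ge c\|u\|>0$. An index $j$ with $|z_j|=\|z\|_\infty$ is therefore nonzero, and it satisfies
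$$-f_j\ge(c-C\eta)\|u\|\|z\|.$$
Since $\|u\|\le C\|z\|$, Assumption 1 holds for small $\eta$.

Let $x^*\in\partial X$ be the point with $z=\lambda(1,\dots,1)$, $\lambda>0$, and $\omega=0$. Then $\nabla f_0(x^*)=0$ and $f_j(x^*)=0$. The factor $\Pi^{-j}z-z$ in (13) is a linear function of $u$, and $u=0$ at $x^*$. Consequently,
$$(\ell_1,\dots,\ell_5)^\top=2\lambda(I+\eta G)u$$
for a matrix $G$ with $\|G\|\le C$. For small $\eta$, the matrix $I+\eta G$ is invertible, so the vector $v$ exists.

Let $Z$ be the circulant matrix with first row $(5,3,0,0,3)$. Its eigenvalues $5+6\cos(2\pi j/5)$ are positive, so $Z=\sum_ab_ab_a^\top$ for some vectors $b_a$. We have
$$\sum_aH(b_a)=4\cdot55-15\cdot15=-5.$$
Choose $y_a$ with $\omega=0$ and $u=(I+\eta G)^{-1}b_a$. For small $\eta$,
$$\sum_a\ell_i(y_a)\ell_j(y_a)=4\lambda^2Z_{ij}\ge0,\qquad\sum_af_0(y_a)=\frac{\eta}{125}\big(5+O(\eta)\big)>0.$$
Thus Assumptions 2 and 3 hold. Fix a small rational $\eta$ and a large integer $K$, and apply Lemmas 3 and 5. $\Box$

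### 4.3 Arbitrary polynomial-time tests

A stopping test is *sound* if it accepts at step $k$ only when $O_k=O_\infty$. Let $L$ denote the total bit size of rational data $(A,Q)$.

**Theorem 3.** *Fix $\alpha\in(0,1)$. Given rational $A$ and $Q$ with $\rho(A)<1$ and $Q\succ0$, it is NP-hard to distinguish $k_{\min}<n$ from $k_{\min}\ge2^{L^\alpha}$. Consequently, unless $\mathrm P=\mathrm{NP}$, no sound deterministic test runs in time polynomial in $(L,k)$ and always stops within a number of steps polynomial in $(L,k_{\min})$.*

Proof of Theorem 3: Deciding whether a simple graph on $N$ vertices has a cut with at least $m$ edges is NP-complete (Garey, Johnson and Stockmeyer, 1976). We may assume that $1\le m\le N^2$ and that $N$ is large. Let $\Delta$ be the graph Laplacian, and use (11) with
$$\psi(z)=\frac{z^\top\Delta z-(4m-2)z_0^2}{4m},\qquad\eta=\frac1{1024\,mN^2}.$$
Then $I\preceq R\preceq NI$. If $\|z\|_\infty=1$ and $\|\omega\|\le1$, each squared norm in (13) is at most $64N^2$. Hence
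$$\eta|r_j|\le\frac1{16m},\qquad q(x)\le2N. \tag{14}$$
We also have $\|Q^{-1}\|\le33/\eta$. We can therefore take $\mu$ and $K=2N^2C_0$ to be fixed integer polynomials in $N$. Let $\epsilon=2^{-N^b}$, where the integer $b$ is chosen below.

*Suppose every cut has at most $m-1$ edges.* By convexity, $z^\top\Delta z\le4(m-1)\|z\|_\infty^2$. Let $f_0(x)>0$, and scale $x$ so that $\|z\|_\infty=1$. By (12), $\|\omega\|^2<\psi(z)\le1$. The inequality $\psi(z)>0$ gives $z_0^2\le1-1/(2m)$. For an index $j$ with $|z_j|=1$, (14) gives
$$-f_j(x)\ge\frac1{2m}-\frac1{16m}\ge2\eta\ge f_0(x).$$
So Assumption 1 holds with $\kappa=1$, and Lemma 3 gives $k_{\min}<N<n$.

*Suppose some cut has at least $m$ edges.* Take its sign vector and multiply every coordinate except the zeroth by $1-1/(8m)$. Call the result $z$, and choose $w$ so that $\omega=0$. Then $z^\top\Delta z\ge4m-1$. By (12) and (14),
$$f_0(x)\ge\frac\eta{2m},\qquad f_j(x)\ge\frac1{16m}\quad(j\ge1).$$
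Lemma 2 now gives $q(x)>q_{-t}(x)$ for $1\le t\le T:=\lfloor\eta/(8mNC_K\epsilon)\rfloor$. The point $A^{-T}x$ violates (1) at step $T-1$. Therefore $k_{\min}\ge T\ge2^{N^b-O(\log N)}$.

The data are computable in polynomial time, and $L\le N^{b+C}$ with $C$ independent of $b$. Choosing $b$ with $\alpha(b+C)<b$ proves the first claim.

For the second claim, run the test for as many steps as its polynomial bound allows when $k_{\min}<n$. It stops in the first case. By soundness, it cannot stop in the second case once $L$ is large. $\Box$

## 5 Illustrative example

The constants above have not been optimized. For the LMI test (2), the delay can be seen with small numbers.

**Example 1.** Let $V$ be the planar rotation by $2\pi/3$. For $\epsilon>0$, put $\rho=e^{-\epsilon/80}$ and
$$A=\rho\operatorname{diag}(V,e^{-\epsilon}),\qquad q(x)=x_1^2+2x_2^2+\tfrac14(x_3-x_1)^2.$$
We show that $k_{\min}\le2$ and $k^*\ge3\lfloor\ln(3/2)/(3\epsilon)\rfloor$.

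Suppose $q_3(x)>\max\{q_0(x),q_1(x),q_2(x)\}$. Then $(x_1,x_2)\ne0$, and we normalize so that $x_1^2+x_2^2=1$. With $\nu=e^{-3\epsilon}$, we have $q_3=\rho^6(q_0+D/4)$, where
$$D=(1-\nu)\,x_3\big(2x_1-(1+\nu)x_3\big)\le\frac{1-\nu}{1+\nu}x_1^2\le\frac{3\epsilon}2x_1^2.$$
Since $D>0$, the number $\nu x_3$ lies between $0$ and $x_1$. Hence $\rho^{-6}q_3\le2-\frac34x_1^2$.

One of the three rotations of $(x_1,x_2)$ has squared second coordinate at least $3/4$, so $\rho^{-6}q_3>7/4$. Thus $x_1^2<1/3$, which gives $q_0>5/3$ and $D\le\epsilon/2$. It follows that $q_3\le\rho^6(1+3\epsilon/40)q_0\le q_0$, a contradiction. This proves $k_{\min}\le2$.

Next, apply Lemma 1 with $w_t=q_t(1,0,\frac12)+\frac53q_t(0,1,0)$. Writing $r=e^{-\epsilon t}/2$, we have
$$w_t=e^{-\epsilon t/40}\times\begin{cases}\frac{13}3+\frac14(1-r)^2,&3\mid t,\\[2pt] \frac{199}{48}+\frac14(r+\frac12)^2,&3\nmid t.\end{cases}$$
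In the second case, $w_t\le211/48=w_0$. In the first case, the logarithmic derivative with respect to $\epsilon t$ is
$$\frac{r(1-r)/2}{13/3+(1-r)^2/4}-\frac1{40},$$
which is positive for $1/3<r\le1/2$. So $w_t$ exceeds all earlier values at every positive multiple of three up to $\ln(3/2)/\epsilon$. This proves the bound on $k^*$.

For $\epsilon=10^{-3}$, three inequalities describe $O_\infty$. The algorithm returns at least 406, and by Proposition 1(iii) the S-procedure removes none of them.

## 6 Conclusions

For one centred ellipsoid, the S-procedure stops on time when $n\le2$ or $k_{\min}\le1$. Already for $n=3$ and $k_{\min}=2$, it can take the worst possible order of iterations. Polynomial multipliers and products of constraints do not yield a bound in terms of $n$, $k_{\min}$ and the degree alone. In variable dimension, no sound polynomial-time test has polynomial delay unless $\mathrm P=\mathrm{NP}$.

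Theorems 1 and 2 concern certificates of the form (3); in fixed dimension, condition (1) can still be decided in polynomial time by quantifier elimination. We do not claim that the exponents in Lemma 5 or the dimension twelve in Theorem 2 are optimal.

## Appendix

### Proof of Lemma 5

Take a certificate (7) of degree $d$ and put $\delta=T\epsilon$. After decreasing $c$, we may assume that $d$ exceeds any fixed constant. If $\delta>d^{-13}$, the claim is immediate, so assume $\delta\le d^{-13}$. We first bound the multipliers, and then apply a differential functional at the corner.

*Step 1: coordinates.* For $(s,y)\in\mathbb R\times Y$, let $\Phi(s,y)=(1-\delta s/2)\xi(y)$. Then
$$\gamma:=\delta^{-1}g_0\circ\Phi=s-\delta s^2/4.$$
For $1\le t\le T$, define
$$(\gamma_t,\bar\gamma_t)=\begin{cases}\big(\delta^{-1}g_{-t}\circ\Phi,\ s+\frac tT\phi_0\big),&[t]=0,\\[2pt] \big(g_{-t}\circ\Phi,\ \phi_{[t]}\big),&[t]\ne0.\end{cases}$$
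Since $g_{-t}=g_0+a_t(f_{[t]}+e_t)$, Lemma 2 gives
$$\|\gamma_t-\bar\gamma_t\|_{C^2}\le C\delta\quad\text{on the unit ball}. \tag{15}$$

Choose a fixed basis of $\mathbb R\times Y$ inside the open cone $\{s>0,\ \ell_1(y),\dots,\ell_{N-1}(y)>0\}$. In the associated coordinates $\zeta$, let
$$\mathcal C_+=[d^{-3},d^{-1}]^n,\qquad\mathcal C=[-d^{-3},d^{-1}]^n.$$
On $\mathcal C_+$, we have $\gamma\le1$. By (6) and (15), we also have there
$$\gamma_t\ge c\|\zeta\|-C\|\zeta\|^2-C\delta\ge cd^{-3}. \tag{16}$$

*Step 2: a Markov inequality.* Let $p$ be a polynomial in $x$ of degree at most $d$. Then $(1+q(y))^d\,p\circ\Phi$ is a polynomial in $\zeta$ of degree at most $3d$.

We use two classical facts about a univariate polynomial of degree $m$ that is bounded by $1$ in absolute value on $[-1,1]$. Its derivative there is bounded by $m^2$ (Markov). Outside this interval, it is bounded by the absolute value of the $m$th Chebyshev polynomial, and hence by a constant within distance $O(m^{-2})$.

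Apply these facts one coordinate at a time. Passing from $\mathcal C_+$ to $\mathcal C$ costs a constant factor, and each derivative on $\mathcal C$ costs a factor of at most $18d^3$. On $\mathcal C$, we have $(1+q(y))^d\le C$, and the derivatives of order $i\le3$ of its reciprocal are $O(d^i)$. Therefore
$$\|p\circ\Phi\|_{C^3(\mathcal C)}\le Cd^9\max_{\mathcal C_+}|p\circ\Phi|. \tag{17}$$

*Step 3: the multipliers.* By Carathéodory's theorem for cones, we may assume that (7) has at most $\binom{n+d}n\le Cd^n$ nonzero terms. Compose (7) with $\Phi$ and divide by $\delta$. For each term, choose $J'\subseteq J$ with $|J'|=\min\{|J|,3\}$, and write the term as
$$\pi\prod_{t\in J'}\gamma_t,\qquad\pi=p\circ\Phi,\quad\deg p\le d.$$
On $\mathcal C_+$, all terms are nonnegative and their sum is $\gamma\le1$. By (16) and (17),
$$\|\pi\|_{C^3(\mathcal C)}\le\Lambda:=Cd^{18}.$$

Put $h=\delta^{1/4}\le d^{-13/4}$. The ball of radius $h$ about $0$ lies in $\mathcal C$. If $|J'|\le2$, then $\pi\ge0$ everywhere. For a unit vector $b$ and $0<r\le h$, Taylor's formula at $\pm rb$ and at $\pm hb$ then gives
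$$|\partial_b\pi(0)|\le\frac{\pi(0)}r+C\Lambda r,\qquad\partial_b^2\pi(0)\ge-\frac{2\pi(0)}{h^2}-C\Lambda h. \tag{18}$$

*Step 4: the functional.* Let $\beta=\sum_a\partial_{y_a}^2\phi_0(0)=8\sum_af_0(y_a)>0$. For a constant $M\ge1$, define
$$\mathcal F(F)=\Big(\frac{M^2}{h^3}F+\frac Mh\,\partial_vF+\sum_a\partial_{y_a}^2F-\frac\beta T\,\partial_sF\Big)(0).$$
Then $\mathcal F(\gamma)=-\beta/T$. We evaluate $\mathcal F$ on $F=\pi\prod_{t\in J'}\bar\gamma_t$, noting that every $\bar\gamma_t$ vanishes at $0$.

- If $J'=\emptyset$, then (18) with $r=h^2$ gives $\mathcal F(F)\ge(M^2-CM)h^{-3}\pi(0)-CM\Lambda h$.
- If $J'=\{t\}$ and $j=[t]\ne0$, then (18) with $r=h$ gives $\mathcal F(F)\ge(2M\ell_j(v)-C)h^{-1}\pi(0)-C\Lambda h$.
- If $J'=\{t\}$ and $[t]=0$, then $\mathcal F(F)=\pi(0)\beta(t-1)/T\ge0$.
- If $|J'|=2$ and both residues $i,j$ are nonzero, then $\mathcal F(F)=8\pi(0)\sum_a\ell_i(y_a)\ell_j(y_a)\ge0$ by Assumption 3.
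- If $|J'|=2$ and some residue is zero, or if $|J'|=3$, then $\mathcal F(F)=0$.

The last two cases do not occur in a Putinar certificate. Fix $M$ large enough that the coefficients of $\pi(0)$ in the first two cases are nonnegative. Then $\mathcal F(F)\ge-C\Lambda h$ in every case.

By (15), replacing each $\bar\gamma_t$ by $\gamma_t$ changes $\mathcal F(F)$ by at most $Ch^{-3}\Lambda\delta=C\Lambda h$. Summing over the terms gives
$$\frac\beta T\le Cd^n\Lambda h\le Cd^{n+18}(T\epsilon)^{1/4}.$$
Hence $T^5\epsilon\,d^{4n+72}\ge c$. $\Box$
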